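# Limits on the Accuracy of the Detection Error Exponent in Acyclic Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gauss-Markov field is tested against independent measurements with a shifted mean. The sensors are placed i.i.d. in a square, with density bounded away from zero and infinity, and each is linked to its nearest predecessor. This graph is acyclic and, with arrival times as marks, stabilizing. For a constant edge correlation ρ, we determine the second-order term of the Neyman-Pearson log-miss probability. Its scale is √n for ρ < 1/2, √(n log n) for ρ = 1/2, and n^ρ for ρ > 1/2, where the limit law is not Gaussian. The o(n) remainder in the known exponent formula therefore cannot in general be improved to O(n^γ) for any γ < 1. For positive nonincreasing correlation functions bounded away from one, we find the power of n at which the false-alarm level matters. For one increasing correlation function, the level matters at order n, so the strong converse fails.**

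***Index Terms*—Error exponent, second-order asymptotics, Gauss-Markov random field, on-line nearest-neighbor graph.**

## I. Introduction

Anandkumar, Tong and Willsky [1] studied tests between Markov random fields on $n$ randomly placed sensors. For acyclic stabilizing dependency graphs, they obtained $-\log P_M(n)=n\mathcal D+o(n)$. Here $P_M$ is the optimal miss probability, and $\mathcal D$ is a Poisson average of edge functionals that does not depend on the false-alarm level.

For independent samples the remainder is of order $\sqrt n$. Since stabilizing graphs are locally determined, one may hope for the same accuracy in [1], or at least for a fixed power saving. One may also hope to drop the hypothesis in [1, Prop. 1] that the normalized log-likelihood ratio (LLR) converges in probability. We show that neither improvement is possible, using a single classical proximity graph.

### A. Related Work and Contributions

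First-order exponents for Gaussian fields were found for the nearest-neighbor graph in [2] and for lattices in [3]. Gaussian second-order terms of size $\sqrt n$ are known for independent samples [4] and finite Markov chains [5].

Three fluctuation regimes of the kind found here go back to Kesten and Stigum [6]. The threshold $1/2$ is known for the uniform random recursive tree, which has no geometry, through the elephant random walk [7] and broadcasting [8]. Those analyses use that each new node picks its parent uniformly, whatever the past. In our graph it picks according to the Voronoi cells of the existing nodes, and the urn structure is lost.

Our graph is the on-line nearest-neighbor graph [9], whose laws of large numbers are given in [10]. The ancestors of a single node are known to arrive as in the recursive tree; see [11], [12]. Aldous [11] proved that the unweighted descendant sets converge, which corresponds to $\rho=1$. We borrow his ideas of exploring an ancestral line through its excluded region and of coupling two lines. The new step is a mean-square convergence theorem, uniform over scales, when descendants are discounted by $\rho$ per generation. These discounted sums are dominated by atypically short lines.

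We prove three results for the model of Section II.

- Theorem 1 gives the second-order term for constant correlation and a nonzero mean shift.
- Theorem 2 treats nonincreasing correlation functions. It bounds from below the effect of the false-alarm level, and the bound is sharp up to a factor $n^{o(1)}$.
- Theorem 3 shows that acyclicity, stabilization, bounded moments and uniform integrability do not imply a level-independent exponent.

## II. System Model

### A. Sensor locations and dependency graph

Let $X_1,X_2,\ldots$ be i.i.d. on $Q_1=[-\frac12,\frac12]^2$ with a density $\tau$ bounded away from zero and infinity. As in [1], sensor $i\le n$ is at $V_i=\sqrt{n/\lambda}\,X_i$, with $\lambda>0$ fixed. Constants $c,C>0$ may depend on the model and change from line to line.

The parent $\pi(i)$ of node $i\ge2$ is the nearest of nodes $1,\ldots,i-1$. Put $R_i=|V_i-V_{\pi(i)}|$, and let $d$ be the graph distance in the resulting tree.

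The order of the nodes can be encoded by i.i.d. marks, and the graph is then stabilizing. Indeed, if each of six $60^\circ$ sectors around a node contains an earlier node within distance $R$, its edges are determined by the nodes within distance $2R$.

We use two elementary bounds:

$$\mathbb E\,\#\{i\le n:R_i>r\}\le Cn/r^2,\qquad \mathbb P(\text{maximum degree}>C\log n)\le n^{-3}.\tag{1}$$

The first follows from $\mathbb P(R_i>r)\le e^{-c(i-1)r^2/n}$. For the second, a child of $i$ is closer to $i$ than every earlier node in its sector, so it sets a record. The number $J$ of records among at most $n$ i.i.d. values satisfies $\mathbb E2^J\le n+1$, and a union bound over nodes and sectors applies.

### B. Graphical inference model

Let $\rho(\cdot)$ take values in $(0,1)$, put $\rho_i=\rho(R_i)$, and let $\zeta_i$ be i.i.d. standard normal variables independent of the locations. The hypotheses are

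$$\begin{aligned}\mathcal H_0&:\ Y_1=\zeta_1,\quad Y_i=\rho_iY_{\pi(i)}+\sqrt{1-\rho_i^2}\,\zeta_i,\\ \mathcal H_1&:\ Y_i\text{ i.i.d. }\mathcal N(\mu,1).\end{aligned}$$

The detector knows the locations. Under $\mathcal H_0$, the covariance $\Sigma_{ij}$ is the product of the edge correlations on the path from $i$ to $j$. When $\rho(\cdot)$ is nonincreasing, this is the Gaussian model of [1, Sec. V] with an empty graph under $\mathcal H_1$.

### C. Error exponent and remainder

Let $P_M(n,\varepsilon)$ be the least miss probability at false-alarm level $\varepsilon\in(0,1)$, with both errors averaged over the locations. Put $\mathcal D_n(\varepsilon)=-\log P_M(n,\varepsilon)$, and let $L_n$ be the LLR of $\mathcal H_0$ against $\mathcal H_1$. For every real $a$,

$$\mathbb P_0(L_n\le a)\le\varepsilon\ \Rightarrow\ \mathcal D_n(\varepsilon)\ge a,\qquad P_M(n,\varepsilon)\ge e^{-a}\big[\mathbb P_0(L_n\le a)-\varepsilon\big].\tag{2}$$

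The first bound comes from the threshold test. The second comes from intersecting any acceptance region with $\{L_n\le a\}$.

## III. The LLR Variance as a Graph Functional

Under $\mathcal H_0$,

$$L_n=\frac{n\mu^2}2-\frac12\sum_{i=2}^n\log(1-\rho_i^2)-\mu\sum_{i=1}^nY_i+\frac12\sum_{i=1}^n(Y_i^2-\zeta_i^2).\tag{3}$$

Given the locations, the last term is a centered quadratic form in $\zeta$ with the eigenvalues of $(\Sigma-I)/2$. The conditional variance of $L_n$ is therefore

$$\Gamma_n=\mu^2\sum_{i,j}\Sigma_{ij}+\frac12\sum_{i\ne j}\Sigma_{ij}^2.\tag{4}$$

Until Section V, fix a constant $\rho\in(0,1)$ and put $\theta=1-\rho$. We study

$$S_n(\rho)=\sum_{i,j\le n}\rho^{d(i,j)}.$$

### A. Poisson embedding

Let $\mathcal P$ be a Poisson process on $Q_1\times(0,\infty)$ with intensity $\tau(x)\,dx\,ds$. We call $s$ the time, and we take $X_1,X_2,\ldots$ to be the locations in order of time. Write $\mathcal P_u$ for the points of time at most $u$.

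The *line* of $z=(x,s)$, which need not belong to $\mathcal P$, consists of $z$, its parent in $\mathcal P$, its grandparent, and so on. The *search disk* of a vertex is the closed disk centered at it and passing through its parent. For a vertex without a parent, it is the whole plane. We use the following notation.

- The line *reaches* $u$ if it has a vertex of time at most $u$. The first such vertex is $a(u)$.
- $N(u)$ counts the vertices of the line, other than $z$, with time above $u$.
- $\Delta(u)$ is the sum of the search radii of the vertices with time above $u$.
- For a given $r$, $U$ is the time of the first vertex whose search disk is not contained in the open disk $B(x,r)$.

Note that $U>u$ implies $\Delta(u)\ge r$. The points located in $B(x,r)$ determine $U$. On $\{U\le u\}$, they also determine $N(u)$ and $a(u)$.

### B. A single ancestral line

*Lemma 1 (Construction of a Line):* Let $s_0=s$, and let $\log s_1>\log s_2>\cdots$ be a rate-one Poisson process on $(-\infty,\log s)$. Let $\mathcal P'$ be an independent copy of $\mathcal P$, and put $x_0=x$. Given $x_k$, select the point nearest to it among the unselected points of $\mathcal P'$ with time below $s_k$, and call its location $x_{k+1}$. Stop if there is none.

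Then $((x_k,s_k))_k$ has the law of the line of $z$. For $u<s$, on the event of reaching $u$, this holds jointly with $\mathcal P_u$. The latter is represented by $a(u)$ together with the points of $\mathcal P'_u$ still unselected at that step.

*Proof:* We argue by induction. In both descriptions, given the first $k$ steps, the available points of time below $s_k$ form a Poisson process outside the search disks used so far. In $\mathcal P$, the time of the nearest one is uniform on $(0,s_k)$ and independent of its location. This is also the law of $s_{k+1}$. The remaining points form a Poisson process outside the enlarged union of disks. □

Let $\tilde{\mathbb P}_u$ be the law of this construction when the rate is lowered from $1$ to $\rho$ at times above $u$. For $s>u$, its likelihood ratio is $(s/u)^\theta\rho^{\#\{k\ge1:s_k>u\}}$. Hence, for an event $A$ on which the line reaches $u$,

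$$\mathbb E[\rho^{N(u)};A]=\Big(\frac{s\wedge u}s\Big)^\theta\,\tilde{\mathbb P}_u(A).\tag{5}$$

Let $\mathcal F_u$ be generated by the points of time above $u$ and by the locations of the other points. Given $\mathcal F_u$, the times of those other points are i.i.d. uniform on $(0,u)$.

*Lemma 2 (Localization and Continuation):* If the log-times in Lemma 1 are Poisson with any rate function bounded by one, then

$$\mathbb P(\Delta(u)\ge r)\le C(ur^2)^{-3},\qquad 0<r\le2.\tag{6}$$

Moreover, in the original process, for $t\le u$,

$$\mathbb E[\rho^{N(t)};\text{ the line reaches }t\mid\mathcal F_{u/2}]\le\rho^{N(u)}\Big(\frac{2t}{s\wedge u}\Big)^\theta.\tag{7}$$

*Proof:* Search disk $k$ adds $\tau$-measure at most $e_k/s_k$ to the union of the earlier disks, where the $e_k$ are i.i.d. unit exponentials independent of the times. Its radius $r_k$ therefore satisfies $(r_k\wedge2)^2\le C\sum_{l\le k}e_l/s_l$.

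For $j\ge0$, let $n_j$ count the $s_k$ in $(2^ju,2^{j+1}u]$, and let $E_j$ be the sum of the corresponding $e_k$. Each moment of $n_j$ and $E_j$ is bounded uniformly in $j$. Also,

$$\sum_{k:s_k>u}(r_k\wedge2)\le Cu^{-1/2}\sum_{j\ge0}n_j\sum_{i\ge j}2^{-i/2}\sqrt{E_i}.$$

The right side has $L^6$ norm at most $Cu^{-1/2}$, which gives (6).

Bound (7) is immediate if $t\ge s\wedge(u/2)$. Otherwise, condition on $\mathcal F_{u/2}$ and find each further parent by examining points in order of distance. Below $s\wedge(u/2)$, each successive time is uniform below the preceding one. These log-times are thus an initial segment of a rate-one Poisson process. They contribute a factor of at most $\big(t/(s\wedge(u/2))\big)^\theta$. □

For $s>u\ge1$ and $r\le2$, let $\nu_{x,s}$ be the law under $\tilde{\mathbb P}_u$ of the pair

$$\big(\mathcal P_u\text{ restricted to }B(x,r),\ a(u)\big)$$

on the event $\{U\le u\}$. Its total mass is at most one.

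*Lemma 3 (Loss of Memory):* The total variation distance between $\nu_{x,s}$ and $\nu_{x,s'}$ tends to zero as $(s\wedge s')/u\to\infty$, uniformly in $x$, $r$ and $u\ge1$.

*Proof:* Construct both lines from the same $\mathcal P'$ and the same Poisson process of times on $(0,\infty)$. Fix a large $\Lambda$. Let $b$ be the smallest of $\Lambda^2u,\Lambda^3u,\ldots$ for which $(b/\Lambda,b]$ contains no time of this process. With probability tending to one, $b<s\wedge s'$.

Except with probability $\Lambda^{-\rho}$, the interval $(u,\Lambda u]$ contains a time. The largest time $b'$ below $b$ then satisfies $u<b'\le b/\Lambda$.

Condition on $b$ and the times below it. The times above $b$ are still Poisson. Put $\ell=\Lambda^{1/4}b^{-1/2}$. By (6), both lines have $\Delta(b)<\ell$ except with probability $C\Lambda^{-3/2}$. In that case each arrives at a vertex of time $b'$ in $B(x,\ell)$, having selected only points in that disk.

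Let $D_1\le D_2$ be the two smallest distances from $x$ to $\mathcal P'_{b'}$. On its finite values, $D_1$ has density at most $Cb'ye^{-cb'y^2}$. Given $D_1$, the next annulus of width $2\ell$ contains on average at most $Cb'\ell(D_1+\ell)$ points. So the events

$$D_1\le\ell,\qquad D_2\le D_1+2\ell<\infty,\qquad r-2\ell\le D_1\le r$$

have total probability at most $C\ell\sqrt{b'}\le C\Lambda^{-1/4}$.

Outside these events there are two cases. If $D_1>r$, both lines have $U>u$. If $D_1<r-2\ell$, both select the same next point, and all their search disks so far lie in $B(x,r)$. From then on they have the same times and the same available points, so their outcomes coincide. Now let $\Lambda\to\infty$. □

## IV. Growth of the Variance

Put $c_v=1$ for the root and $c_v=1-\rho^2$ for every other vertex. Summing over the line of any vertex $b$ gives

$$\sum_vc_v\rho^{2d(b,v)}=1.\tag{8}$$

Let $W_v(T)$ be the sum of $\rho^{d(z,v)}$ over those $z\in\mathcal P_T$ whose line contains $v$. By (8),

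$$S(T):=\sum_{z,z'\in\mathcal P_T}\rho^{d(z,z')}=\sum_vc_vW_v(T)^2.\tag{9}$$

The *layer* $\mathcal L(t)$ consists of the points with time in $(t/2,t]$ if $t\ge2$, and in $(0,t]$ if $1\le t<2$. For $T\ge t$, define the vector

$$m_t(T)=\Big(t^{-1/2}(t/T)^\rho\sqrt{c_v}\,W_v(T)\Big)_{v\in\mathcal L(t)}.$$

### A. Two ancestral lines

Let $H_t(z,z')$ be the sum of $c_v\rho^{d(z,v)+d(z',v)}$ over the vertices $v\in\mathcal L(t)$ common to both lines. By (8), $H_t\le\rho^{d(z,b)+d(z',b)}\le1$, where $b$ is the latest such vertex.

Insert $z=(x,s)$ and $z'=(x',s')$ into $\mathcal P$, and put

$$r=|x-x'|/2,\qquad g(z,z')=(ss'/t^2)^\theta\,\mathbb EH_t(z,z').$$

Define $U$ and $U'$ for the two lines using this $r$, and put $U^*=U\vee U'$.

*Lemma 4 (Two-Point Bound):* We have

$$g(z,z')\le C\min\{(tr^2)^{-\theta},(tr^2)^{-3}\}.\tag{10}$$

For $u\ge t$, the event $\{U^*>u/2\}$ contributes at most $C(u/t)^\theta(ur^2)^{-3}$ to $g$.

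*Proof:* Assume $s\le s'$, so that inserting $z'$ does not affect the line of $z$. Inserting $z$ does not affect the line of $z'$ down to time $U'$. For $u\ge t$, on $\{U^*\le u\}$,

$$H_t(z,z')\le\rho^{N(t)}\,\mathbf 1\{\text{the line of }z\text{ reaches }t\}\,\rho^{N'(u)}.$$

The variable $N'(u)$ and the events $\{U^*\le u\}$ and $\{U^*\le u/2\}$ are $\mathcal F_{u/2}$-measurable. Apply (7), then independence in the disjoint disks $B(x,r)$ and $B(x',r)$, and then (5). This shows that $\{U^*\le u\}$ contributes at most $C(u/t)^\theta$ to $g$.

On $\{u/2<U^*\le u\}$, one of the two lines has $\Delta(u/2)\ge r$. By (6), the same computation gains a factor $C(ur^2)^{-3}$. Summing over $u,2u,4u,\ldots$ proves the second assertion.

If $tr^2\le1$, take $u=r^{-2}$ to obtain (10). If $tr^2>1$, then $t>2$. Vertices of time at least $U^*$ lie in the two disjoint disks, so a common vertex in $\mathcal L(t)$ forces $U^*>t/2$. Take $u=t$. □

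*Lemma 5 (Uniform Mean-Square Convergence):* For $T\ge t\ge1$, we have $\mathbb E\|m_t(T)\|^2\le C$. Moreover,

$$\lim_{K\to\infty}\ \sup_{t\ge1}\ \sup_{T,T'\ge Kt}\mathbb E\|m_t(T)-m_t(T')\|^2=0.\tag{11}$$

*Proof:* Expand $\langle m_t(T),m_t(T')\rangle$ as a sum over pairs $z,z'$ and apply the Mecke formula [15]. By (5), $\mathbb EH_t(z,z)\le(t/s)^\theta$. The diagonal therefore contributes at most $C\big(t/(T\vee T')\big)^\rho$. The other pairs contribute

$$\frac t{\rho^2}\iint\mathbb E\,g\big((x,\sigma),(x',\sigma')\big)\,\tau(x)\tau(x')\,dx\,dx'.\tag{12}$$

Here $\sigma$ has density $\rho s^{-\theta}T^{-\rho}$ on $(0,T)$, and $\sigma'$ is independent of $\sigma$ and defined in the same way from $T'$. Since $\min(y^{-\theta},y^{-3})$ is integrable on $(0,\infty)$, bound (10) proves the first assertion.

Fix $\eta>0$. Choose $\delta$ so that pairs with $tr^2\notin[\delta,1/\delta]$ contribute at most $\eta$ to (12). The remaining pairs have measure at most $C/(\delta t)$. By Lemma 4, we can choose $A\ge1$ so that, with $u=At$, the event $\{U^*>u\}$ contributes at most $\eta\delta$ to $g$ for each remaining pair.

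For $s,s'>u$, on $\{U^*\le u\}$,

$$H_t(z,z')=\rho^{N(u)+N'(u)+2}\,H_t(a(u),a'(u)).$$

The last factor depends only on $\mathcal P_u$, $a(u)$ and $a'(u)$. Integrating out the points outside the two disks, this part of $g$ equals

$$\rho^2A^{2\theta}\iint\Psi\,d\nu_{x,s}\,d\nu_{x',s'},$$

where $0\le\Psi\le1$ and $\Psi$ does not depend on $s,s'$. By Lemma 3, there is $K_0>A$, independent of $t$, such that this expression varies by at most $\eta\delta$ over $s,s'\ge K_0t$.

Finally, $\mathbb P(\sigma\wedge\sigma'<K_0t)\le2(K_0/K)^\rho$ when $T,T'\ge Kt$, and (10) controls this event. For large $K$, all the expected inner products are thus within $C\eta$ of a number that does not depend on $T,T'$. Expanding the square proves (11). □

### B. Limit theorem

We use the following case of the marked law of large numbers of Penrose and Yukich [13, Thm. 2.1]. Consider a bounded score of a point in a marked configuration, invariant under translations and dilations. Suppose that in a homogeneous marked Poisson process it is almost surely unaffected by changes outside some finite disk. Then its average over i.i.d. points with i.i.d. marks converges in $L^1$ to its Poisson expectation, which does not depend on $\tau$.

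*Lemma 6 (Law of Large Numbers for a Layer):* For fixed $K\ge1$, $\|m_t(Kt)\|^2$ converges in $L^1$, as $t\to\infty$, to a constant $b(K)$. There is also $\kappa\in(0,\infty)$ such that

$$\|m_t(T)\|^2\to\kappa\ \text{ in }L^1\quad\text{as }t\to\infty\text{ and }T/t\to\infty.\tag{13}$$

Neither $b(K)$ nor $\kappa$ depends on $\tau$.

*Proof:* We have

$$\|m_t(Kt)\|^2=K^{-2\rho}t^{-1}\sum_{z,z'\in\mathcal P_{Kt}}H_t(z,z').$$

Mark each point by its time divided by $t$, and restrict $z'$ to the $J$ points nearest to $z$, including $z$. The resulting score of $z$ is bounded by $J$ and is invariant under translations and dilations. It is determined by following $J$ lines until their marks fall below $1/2$. In the homogeneous process this almost surely involves finitely many bounded search disks. The cited law therefore applies, after conditioning on $|\mathcal P_{Kt}|$.

By (10), omitted pairs with $tr^2>A$ contribute $O(A^{-2})$ in mean. An omitted pair with $tr^2\le A$ requires at least $J$ other points in a disk whose mean count is $O(KA)$. The mean truncation error thus tends to zero as $J\to\infty$, uniformly in $t$. This proves the first assertion.

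Lemma 5 now shows that $b(K)$ has a finite limit $\kappa$ and that (13) holds. For positivity, (5) and (6) give, as $t\to\infty$,

$$\mathbb E\sum_{v\in\mathcal L(t)}W_v(Kt)\ge\Big(\frac12-o(1)\Big)\int_t^{Kt}\rho\,(t/s)^\theta ds=\Big(\frac12-o(1)\Big)t(K^\rho-1).$$

The factor $1/2$ is the probability that the first time below $t$ exceeds $t/2$. Since $\mathbb E|\mathcal L(t)|=t/2$, the Cauchy-Schwarz inequality gives $\kappa\ge(1-\rho^2)/2$. □

*Proposition 1 (Three Regimes):* In probability,

$$\frac{S_n(\rho)}n\to\alpha(\rho)\ \ (\rho<\tfrac12),\qquad\frac{S_n(1/2)}{n\log n}\to\alpha_*,\qquad\frac{S_n(\rho)}{n^{2\rho}}\to S_\infty\ \ (\rho>\tfrac12).$$

The constants $\alpha(\rho)\ge1$ and $\alpha_*>0$ are finite and do not depend on $\tau$. The random variable $S_\infty$ is almost surely finite and positive, and it is not constant.

*Proof:* The function $S(T)$ is nondecreasing, and the $n$th arrival time is asymptotic to $n$. It therefore suffices to treat $S(T)$. Taking the layers $t=2^{-j}T\ge1$ in (9),

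$$S(T)=T\sum_j2^{-j(1-2\rho)}\|m_{2^{-j}T}(T)\|^2.$$

For $\rho<1/2$, Lemmas 5 and 6 give the limit $\alpha(\rho)=\sum_{j\ge0}2^{-j(1-2\rho)}b(2^j)$. For $\rho=1/2$, they give $\alpha_*=\kappa/\log2$.

For $\rho>1/2$, use the layers $t=2^j$, $j\ge0$. The last, incomplete layer contributes $O(T)$ in mean. By Lemma 5, $m_t(T)$ has a mean-square limit $m_t(\infty)$, and

$$T^{-2\rho}S(T)\to S_\infty:=\sum_{j\ge0}2^{j(1-2\rho)}\|m_{2^j}(\infty)\|^2\quad\text{in }L^1.$$

By (13), $\|m_{2^j}(\infty)\|^2\to\kappa>0$ in probability. Hence $S_\infty>0$ almost surely.

To show that $S_\infty$ is not constant, we show that it can be arbitrarily small. Take $u=2^j$ large. For $a\in\mathcal P_u$, let $w_a$ be the limit of $T^{-\rho}\sum_z\rho^{d(z,a)}$, summed over those $z\in\mathcal P_T$ whose line enters $\mathcal P_u$ at $a$. The limit exists because the sum equals $W_a(T)-\rho\sum_vW_v(T)$, where $v$ runs over the children of $a$ in $\mathcal P_u$. By (8),

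$$S_\infty=\sum_{a,a'\in\mathcal P_u}w_aw_{a'}\rho^{d(a,a')}+Z_u,$$

where $Z_u$ is the contribution of the layers above $u$.

The $w_a$ and $Z_u$ are $\mathcal F_u$-measurable. Given $\mathcal F_u$, each $a$ lies in $\mathcal L(u)$ with probability $1/2$. Since $w_a\le\lim T^{-\rho}W_a(T)$, Lemma 5 gives

$$\mathbb E\Big[\sum_aw_a^2+Z_u\Big]\le Cu^{1-2\rho}.$$

Partition $Q_1$ into squares of side $\delta$, a large multiple of $\sqrt{\log u/u}$. With probability tending to one, every square contains between $1$ and $C\log u$ points of $\mathcal P_u$. These points can then be ordered so that each after the first lies within $3\delta$ of a predecessor. Given $\mathcal F_u$, that order has positive probability.

Under it, every edge in $\mathcal P_u$ has length at most $3\delta$, so the matrix $(\rho^{d(a,a')})$ has row sums at most $C\log u$. Consequently $\mathbb P(S_\infty\le Cu^{1-2\rho}\log u)>0$ for all large $u=2^j$, and this bound tends to zero. □

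## V. Accuracy of the Error Exponent

### A. Constant correlation

For $\rho(\cdot)\equiv\rho$, the exponent given by [1, Thm. 2] is

$$\mathcal D=\tfrac12\mu^2-\tfrac12\log(1-\rho^2).$$

Let $\Phi$ be the standard normal distribution function. For $\rho>1/2$, let $F$ be the distribution function of $\sqrt{S_\infty}\,\zeta$, where $\zeta$ is an independent standard normal variable.

*Theorem 1 (Second-Order Term):* Let $\rho(\cdot)\equiv\rho\in(0,1)$ and $\mu\ne0$. For every $\varepsilon\in(0,1)$,

$$\mathcal D_n(\varepsilon)-n\mathcal D=\begin{cases}\sqrt{\beta n}\,\big[\Phi^{-1}(\varepsilon)+o(1)\big],&\rho<1/2,\\[2pt] |\mu|\sqrt{\alpha_*n\log n}\,\big[\Phi^{-1}(\varepsilon)+o(1)\big],&\rho=1/2,\\[2pt] |\mu|\,n^\rho\,\big[F^{-1}(\varepsilon)+o(1)\big],&\rho>1/2,\end{cases}$$

where $\beta=\mu^2\alpha(\rho)+\frac12[\alpha(\rho^2)-1]$. The law $F$ is symmetric, continuous, strictly increasing and not Gaussian. In particular, for $\rho>1/2$, $\varepsilon<1/2$ and large $n$,

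$$P_M(n,\varepsilon)\ge\exp(-n\mathcal D+c_\varepsilon n^\rho),\qquad c_\varepsilon>0.$$

*Proof:* The properties of $F$ follow from Proposition 1. In particular, its characteristic function $\mathbb Ee^{-y^2S_\infty/2}$ is Gaussian only if $S_\infty$ is constant. By (2), it suffices to prove the corresponding limit laws for $L_n$. The first two terms of (3) equal $n\mathcal D+O(1)$.

Suppose $\rho\ge1/2$. Given the locations, the linear term of (3) is normal with variance $\mu^2S_n(\rho)$. The quadratic term has variance at most $S_n(\rho^2)$, which is of smaller order by Proposition 1. This proves the last two cases.

Suppose $\rho<1/2$. Then $\Gamma_n/n\to\beta$ in probability. After an orthogonal change of variables, the centered LLR is conditionally a sum of independent terms $p_k\zeta_k+q_k(\zeta_k^2-1)$, with $|q_k|\le\|\Sigma\|$. Expanding their characteristic functions gives asymptotic normality, provided $\|\Sigma\|/\sqrt n\to0$ in probability.

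To verify this, fix $J$. By (1), the entries with $d(i,j)\le J$ form a matrix of norm at most $(C\log n)^J$ with probability tending to one. The remaining entries have squared Frobenius norm at most $\rho^JS_n(\rho)$. Let $n\to\infty$ and then $J\to\infty$. □

### B. Distance-dependent correlation

The Carbery-Wright inequality [14] states that a nonzero polynomial $p$ of degree at most two in independent Gaussian variables satisfies $\mathbb P(|p|\le\delta\|p\|_2)\le C\sqrt\delta$, with $C$ absolute.

*Lemma 7 (Variance Separates the Levels):* Suppose $h_n\to\infty$ and $h_n^2/\Gamma_n$ is bounded in probability. Then, for $0<\varepsilon<\varepsilon'<1$, there is $c>0$ such that $\mathcal D_n(\varepsilon')-\mathcal D_n(\varepsilon)\ge ch_n$ for large $n$.

*Proof:* Put $\eta=(\varepsilon'-\varepsilon)/2$. Apply the cited inequality to $L_n-a$, conditionally on the locations. For some $\delta>0$ and all large $n$, it gives $\sup_a\mathbb P_0(|L_n-a|\le\delta h_n)\le\eta$.

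The law of $L_n$ is continuous, so we may choose $a$ with $\mathbb P_0(L_n\le a)=\varepsilon+\eta$. By (2), $\mathcal D_n(\varepsilon)\le a-\log\eta$ and $\mathcal D_n(\varepsilon')\ge a+\delta h_n$. □

*Theorem 2 (Nonincreasing Correlation):* Let $\rho:[0,\infty)\to(0,1)$ be nonincreasing with limit $\rho_\infty$. Put $\rho_*=\rho_\infty$ if $\mu\ne0$ and $\rho_*=\rho_\infty^2$ if $\mu=0$, and let $\gamma=\max(\frac12,\rho_*)$. For $0<\varepsilon<\varepsilon'<1$, there is $c>0$ such that, for large $n$,

$$cn^\gamma\le\mathcal D_n(\varepsilon')-\mathcal D_n(\varepsilon)\le n^{\gamma+o(1)}.$$

Thus no approximation that ignores the level can be accurate to $o(n^\gamma)$ at two different levels.

*Proof:* If $\rho_*>1/2$, then (4) gives $\Gamma_n\ge c[S_n(\rho_*)-n]$. In all cases $\Gamma_n\ge\sum_i\rho_i^2$, so $n/\Gamma_n$ is bounded in probability by (1). The lower bound follows from Proposition 1 and Lemma 7.

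For the upper bound, fix $\gamma'\in(\gamma,1)$. Choose $r_0$ so that $\rho(r_0)\le\gamma'$ if $\mu\ne0$, and $\rho(r_0)^2\le\gamma'$ if $\mu=0$. Call an edge short if $R_i<r_0$. Let $M$ be the largest number of short edges on the line of any of the $n$ sensors. Then

$$\Gamma_n\le C(\gamma')^{-2M}S_n(\gamma').$$

In Lemma 1, given the times and the preceding steps, edge $k$ is short with probability at most $Cs_k/n$. For $A>1$ and a line started at time $s\le2n$, it follows that

$$\mathbb EA^{\#\text{short edges}}\le A\,\mathbb E\prod_{k\ge1}(1+CAs_k/n)=Ae^{CAs/n}\le Ae^{2CA}.$$

The first $n$ points lie in $\mathcal P_{2n}$ with probability tending to one. By the Mecke formula and Markov's inequality, $M\le2\log n/\log A$ with probability tending to one. Since $A$ is arbitrary, $\Gamma_n\le n^{2\gamma'+o(1)}$ in probability.

It remains to bound the fluctuations of $\sum_i\log(1-\rho_i^2)$. Its terms are bounded. Resampling $X_i$ changes only the terms of $i$ and of its old and new children. The Efron-Stein inequality and (1) give variance $O(n\log^2n)$. Now apply Chebyshev's inequality and (2), and let $\gamma'\downarrow\gamma$. □

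### C. Failure of the strong converse

The general acyclic model of [1, Sec. III-A] allows any dependence of the edge law on the edge length. The next example belongs to that model, although its correlation function is increasing.

*Theorem 3 (Dependence on the Level at Order n):* Let $\rho(r)=e^{-1/(1+r)}$ and $\mu\ne0$. The edge functional $\xi(r)=-\frac12\log(1-\rho(r)^2)$ satisfies $\sup_n n^{-1}\sum_i\mathbb E\,\xi(R_i)^p<\infty$ for every $p\ge1$, and $L_n/n$ is uniformly integrable under $\mathcal H_0$. Nevertheless, for all $0<\varepsilon<\varepsilon'<1$,

$$\liminf_{n\to\infty}\frac{\mathcal D_n(\varepsilon')-\mathcal D_n(\varepsilon)}n>0.$$

*Proof:* The moment bound follows from $\xi(r)\le C+\log(1+r)$ and (1). Together with (3) and $\Gamma_n\le Cn^2$, it shows that $L_n/n$ is bounded in $L^2$.

Let $G_i$ be the sum of $1/(1+R)$ over the edges on the line of $i$. The coefficient of $\zeta_1$ in $Y_i$ is $e^{-G_i}$. By Jensen's inequality,

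$$\Gamma_n\ge\mu^2\Big(\sum_ie^{-G_i}\Big)^2\ge\mu^2n^2\exp\Big(-\frac2n\sum_iG_i\Big).$$

In Lemma 1, the conditional probability that $|x_{k+1}-x_k|\le y$ is at most $Cs_ky^2$. Hence $1/|x_{k+1}-x_k|$, taken as zero if the line has ended, has conditional mean at most $C\sqrt{s_k}$. Also $\mathbb E\sum_{k\ge0}\sqrt{s_k}=3\sqrt s$. A line started at time $s\le2n$ therefore has $\mathbb EG\le C$.

By the Mecke formula, $n^{-1}\sum_iG_i$ is bounded in probability. Apply Lemma 7 with $h_n=n$. □

In this example the formula of [1, Thm. 1] can hold for at most one false-alarm level. The convergence hypothesis of [1, Prop. 1], on which that theorem rests, cannot be removed.

## VI. Conclusion

Stabilization controls the edges at a typical sensor, but it does not control the influence carried by a few long edges. On the on-line nearest-neighbor graph, with a mean shift and constant correlation above $1/2$, that influence sets the second-order term. Since $\rho$ may be arbitrarily close to one, no fixed power saving holds throughout the Gaussian acyclic class, when graphs with marks are admitted.

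These effects need strong correlation across long edges. If the correlation decreases to zero, Theorem 2 shows that the level matters only at order $n^{1/2+o(1)}$. Closed forms for $\alpha(\rho)$, $\alpha_*$ and the law of $S_\infty$ remain open.
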